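\documentclass[11pt, a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\calA}{\mathcal A}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\OPT}{\mathit{OPT}}

\begin{document}

\title{Scheduling under Several Weight Vectors: Sharp Deterministic Bounds without Clairvoyance and the Price of Weights with Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider jobs of unknown length that are all available at time zero and are evaluated under $K$ weight vectors at once. The objective is the $\ell_q$ norm, or the maximum, of the $K$ total weighted completion times. For preemptive non-clairvoyant scheduling on any fixed number of identical machines, we prove that the best deterministic competitive ratio is exactly $q+1$ when $q$ is finite and $K$ is unrestricted. For the maximum, it is $(1+o(1))\ln K$. The classical ratio $2$ of Round Robin is the case $q=1$.

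For adversarial scheduling with testing, we show that the corresponding ratios are $\Theta(q)$ and $\Theta(\log K)$. The algorithms are deterministic and test-preemptive. The lower bounds hold for randomized algorithms, even with unit testing times and weight vectors supported on disjoint groups of jobs. In this restricted setting on a single machine, unit weights admit a ratio of $O(\log\log K)$ for the maximum. Weights therefore make min-max scheduling with testing strictly harder. Whether they do so for a single weight vector remains open.
\end{abstract}

{\small\textbf{Keywords:} Testing $\cdot$ Non-Clairvoyant Scheduling $\cdot$ Competitive Analysis $\cdot$ Weighted Completion Time $\cdot$ Fairness $\cdot$ Scenarios}

\section{Introduction}
A weight says how much it costs to keep a job waiting. Often there is more than one opinion on this. A server may be shared by several customers, each of whom cares only about their own jobs. A repair shop may not know which of several priority scenarios will apply. A schedule should then be good for every customer or scenario, and adding up their costs does not ensure this.

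For one weight vector, unknown processing times cost only a constant factor. This is true in \emph{non-clairvoyant scheduling}, where the length of a job is learned when it finishes~\cite{kim,motwani}. Buld and Schulz~\cite{buld} recently proved it for \emph{scheduling with testing}, where the length can be learned earlier at the expense of machine time. Their single-machine guarantees equal those known without weights, and they ask whether weights make the problem harder at all. We determine what unknown processing times cost when there are several weight vectors, and we show that in this setting weights do matter.

\subsection{Problem Description}
There are $n$ jobs, all available at time $0$, and $m$ identical machines. The input contains $K$ non-negative weight vectors $w_1,\dots,w_K\in\mathbb R^n$. We assume that no vector is zero and that every job has positive weight in some vector. For completion times $C=(C_j)$ and $q\in[1,\infty]$, the objective is
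\[
F_q(C):=\big\|(L_1,\dots,L_K)\big\|_q,\qquad\text{where}\quad L_k:=\sum_j w_{kj}C_j .
\]
If the vectors have disjoint supports, we call the supports \emph{groups}. Both objectives treated in~\cite{buld} are special cases. For $K=1$ we get $\sum_j w_jC_j$, and for $q=\infty$ with one job per group we get the weighted makespan $\max_j w_jC_j$. We consider two information models.

In the \emph{non-clairvoyant model}, job $j$ has a length $\ell_j>0$ that is revealed only on completion. Preemption is allowed. As usual, a schedule gives each job a rate in $[0,1]$ at each time, and the rates sum to at most $m$.

In the \emph{testing model} of~\cite{albers,durr}, job $j$ has a known testing time $t_j>0$, a known upper bound $u_j>0$, and a hidden processing time $p_j\in[0,u_j]$. It is either executed untested for $u_j$ time, or tested for $t_j$ time and later executed for $p_j$ time. The value $p_j$ is revealed when the test ends. Tests and executions are called \emph{tasks}, and a schedule is \emph{test-preemptive} if it interrupts no task. With full information, job $j$ needs $p_j^*:=\min\{u_j,t_j+p_j\}$ time.

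Let $\OPT$ be the optimal objective value under full information. An algorithm is $\gamma$-competitive if its expected objective value is at most $\gamma\cdot\OPT$ on every instance. Our upper bounds compare with a preemptive optimum and our lower bounds with a non-preemptive schedule, so the results hold under either convention. We place no restriction on running time.

\subsection{Related Work}
Motwani, Phillips, and Torng~\cite{motwani} proved that the best non-clairvoyant ratio for $\sum_jC_j$ is $2$ and is attained by \textsc{Round Robin}. The upper bound extends to one weight vector on a single machine~\cite{kim}, on identical machines~\cite{beaumont}, and in more general environments~\cite{jager}. Moseley and Vardi~\cite{moseley} analyze \textsc{Round Robin} for $\ell_q$ norms of the individual completion times, where its ratio is bounded by a constant. Groups of jobs appear in~\cite{lindermayr,robert}, but there the objective is a sum over groups of the \emph{last} completion time in each group. Objectives with several agents or weight scenarios have been studied offline, see, e.g.,~\cite{agnetis,mastrolilli}. We know of no earlier competitive analysis of $F_q$ for general weight vectors in either model.

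The adversarial testing model is due to D\"urr, Erlebach, Megow, and Mei{\ss}ner~\cite{durr}, and Albers and Eckl~\cite{albers} introduced job-dependent testing times. For $\sum_jC_j$ on one machine, ratios of $2.3166$ (deterministic) and $2.1523$ (randomized) are known~\cite{krekelberg}. Buld and Schulz~\cite{buld} obtain the same ratios with weights, as well as constant ratios on identical machines. They also show that the deterministic single-machine ratio for the weighted makespan is $\varphi:=(1+\sqrt5)/2$. Rozho\v{n}~\cite{rozhon} has since determined the exact asymptotic ratios for $\sum_jC_j$ with unit tests and a common upper bound.

Polynomial and exponential potentials are standard in online load balancing~\cite{aspnes,awerbuch,kesselheim}, and we use their gradients to combine the weight vectors. The usual analysis would give a ratio of $2q$. The sharp value $q+1$ comes from an inequality for \textsc{Weighted Round Robin} that holds at every single moment, however the weights change (Lemma~\ref{lem:rank}). Our lower bounds use nested sets in the manner of Azar, Naor, and Rom~\cite{azar}.

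Table~\ref{tab:results} lists the bounds. Our main contributions are:
\begin{itemize}
\item[] The optimal deterministic non-clairvoyant ratio on identical machines. It is $q+1$ for finite $q$ and unrestricted $K$, and $(1+o(1))\ln K$ for $q=\infty$.
\item[] The optimal deterministic and randomized ratios in the testing model up to constant factors. They are $\Theta(q)$ and $\Theta(\log K)$, respectively, in these two cases.
\item[] A gap caused by weights. For $q=\infty$, one machine, unit testing times, and $K$ disjoint groups, the ratio is $\Theta(\log K)$ with weights and $O(\log\log K)$ without.
\end{itemize}

\begin{table}[htb]
\centering\small
\caption{Bounds proved in this paper. The lower bounds hold for every fixed $m$. For finite $q$, they use an unrestricted number $K$ of weight vectors.}
\label{tab:results}
\vspace{2ex}
\begin{tabular}{c|l|c|c}
Model & Bound & $1\le q<\infty$ & $q=\infty$\\
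\hline
Non-clairvoyant & Upper, deterministic & $q+1$ & $(1+o(1))\ln K$\\
 & Lower, deterministic & $q+1$ & $(1-o(1))\ln K$\\
 & Lower, randomized & $(q+1)/2$ & $(1/2-o(1))\ln K$\\
\hline
Testing & Upper, deterministic, $m=1$ & $\varphi(q+1)$ & $(\varphi+o(1))\ln K$\\
(test-preemptive) & Upper, deterministic, any $m$ & $\varphi(4q+6)$ & $(4\varphi+o(1))\ln K$\\
 & Lower, randomized & $(q+1)/2$ & $(1/2-o(1))\ln K$
\end{tabular}
\end{table}

\subsection{Paper Outline}
Section~\ref{sec:rr} presents and analyzes the non-clairvoyant algorithm. Section~\ref{sec:testing} turns it into test-preemptive algorithms. Section~\ref{sec:lower} proves the lower bounds for both models. Section~\ref{sec:unit} gives the algorithm for unit weights and derives the gap.

\section{From One Weight Vector to Many}
\label{sec:rr}
This section concerns the non-clairvoyant model. We describe the algorithm in Subsection~\ref{sub:alg} and prove its key property in Subsection~\ref{sub:rank}. The two remaining subsections treat finite $q$ and $q=\infty$.

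\subsection{\textsc{Round Robin} with Prices}
\label{sub:alg}
For later use on parallel machines, we allow a job that has already received some processing to be \emph{paused} from outside, finitely often and for a finite time. A job is \emph{active} if it is neither finished nor paused. Let $\calA(\tau)$ be the set of active jobs at time $\tau$, and let $a_j(\tau)$ be the time that job $j$ has been active up to $\tau$. We write $a_j$ for the final value. Without pauses, $a_j=C_j$. The cost accumulated under the $k$-th vector is
\[
L_k(\tau):=\sum_j w_{kj}\,a_j(\tau).
\]
This function is known to the algorithm. It is continuous, non-decreasing, and positive for $\tau>0$.

Algorithm~\ref{alg:prr} gives each weight vector a price $\pi_k(\tau)>0$ that depends on the accumulated costs. It then applies \textsc{Weighted Round Robin} to the priced sum of the vectors, with rates capped at $1$ as in~\cite{beaumont}.

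\begin{algorithm}[htb]
\caption{\textsc{Priced Round Robin}}
\label{alg:prr}
\KwIn{Weight vectors $w_1,\dots,w_K$, a price rule, $m$ identical machines.}
\KwOut{A rate $y_j(\tau)$ for every active job at every time $\tau>0$.}
\BlankLine
Compute the prices $\pi_k(\tau)$ from $L_1(\tau),\dots,L_K(\tau)$\;
$W_j(\tau):=\sum_k\pi_k(\tau)\,w_{kj}$ for all $j\in\calA(\tau)$\;
\eIf{$|\calA(\tau)|\le m$}
{$y_j(\tau):=1$ for all $j\in\calA(\tau)$\;}
{$y_j(\tau):=\min\{1,\lambda W_j(\tau)\}$ for all $j\in\calA(\tau)$, with $\lambda>0$ such that the rates sum to $m$\;}
\end{algorithm}

In the following two theorems, $\OPT$ is the optimum for the lengths $\ell_j$ without any pauses.

\begin{theorem}
\label{thm:q}
Let $1\le q<\infty$. With prices $\pi_k(\tau)=L_k(\tau)^{q-1}$, Algorithm~\ref{alg:prr} satisfies $F_q(a)\le(q+1)\cdot\OPT$ for all $K$ and $m$. In particular, it is $(q+1)$-competitive in the non-clairvoyant model.
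\end{theorem}

\begin{theorem}
\label{thm:max}
Let $q=\infty$. For every $\theta\in(0,1)$, there is a price rule with which Algorithm~\ref{alg:prr} satisfies
\[
F_\infty(a)\le\frac{\ln K+\theta^{-1}\ln(2/\theta^2)}{(1-\theta)^2}\cdot\OPT
\]
for all $m$. For large $K$, the choice $\theta=\sqrt{\ln\ln K/\ln K}$ gives a non-clairvoyant competitive ratio of $\ln K+O(\sqrt{\ln K\ln\ln K})$.
\end{theorem}

\subsection{A Rank Inequality}
\label{sub:rank}
Fix an optimal schedule with completion times $C_j^*$, and let $L_k^*:=\sum_jw_{kj}C_j^*$. The idea is easiest to see on one machine. Define the \emph{rank} of an active job $j$ as the share of the machine that the algorithm currently gives to $j$ and to the jobs preceding $j$ in the optimal order. The integral of the rank over time is at most $C_j^*$. Moreover, rates are proportional to the weights $W_j$. So if we draw an active job in proportion to $W_j$, its rank stochastically dominates a uniform random number in $[0,1]$.

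On $m$ machines, we combine this with the device of~\cite{beaumont} that separates the work done at full rate from the remaining work.

\begin{lemma}
\label{lem:rank}
For every run of Algorithm~\ref{alg:prr} with measurable prices, there are functions $\xi_j\ge0$ with $\int_0^\infty\xi_j(\tau)\dd\tau\le C_j^*$ such that, for all $\tau>0$ and $\theta\in(0,1]$,
\begin{equation}
\label{eq:rank}
\sum_{j\in\calA(\tau)}W_j(\tau)\le(1+\theta)\sum_{j\in\calA(\tau)}W_j(\tau)\,\xi_j(\tau)^\theta .
\end{equation}
\end{lemma}
\begin{proof}
Call an active job \emph{saturated} at time $\tau$ if its rate is $1$, and let $U(\tau)$ be the set of the other active jobs. Write $\ell_j=g_j+h_j$, where $h_j$ is the work that $j$ receives while saturated. Let $b_j$ be the first time at which the optimal schedule has processed $g_j$ units of job $j$. Number the jobs so that $b_1\le\dots\le b_n$. Feasibility of the optimal schedule gives
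\[
b_j+h_j\le C_j^*\qquad\text{and}\qquad\sum_{i\le j}g_i\le m\,b_j .
\]
Set $\xi_j(\tau):=0$ if $j$ is not active, $\xi_j(\tau):=1$ if $j$ is saturated, and
\[
\xi_j(\tau):=\frac1m\sum_{i\in U(\tau),\ i\le j}y_i(\tau)\qquad\text{if } j\in U(\tau).
\]
Then $\int_0^\infty\xi_j\dd\tau\le h_j+\frac1m\sum_{i\le j}g_i\le C_j^*$.

Now fix $\tau$ and omit it from the notation. The function $f(x):=(1+\theta)x^\theta-1$ is increasing, with $f(1)>0$ and $\int_0^1f=0$. We have to show that $\sum_{j\in\calA}W_jf(\xi_j)\ge0$. This is clear if $U$ is empty. Otherwise, the rates sum to $m$. Let $s$ be the number of saturated jobs. The intervals $(\xi_j-y_j/m,\ \xi_j]$ for $j\in U$ partition $(0,1-s/m]$, and $y_j=\lambda W_j$ for these jobs. Hence
\[
\lambda\sum_{j\in U}W_jf(\xi_j)\ge m\int_0^{1-s/m}f(x)\dd x .
\]
Every saturated job has $\lambda W_j\ge1$, and therefore
\[
\lambda\sum_{j\in\calA\setminus U}W_jf(1)\ge s\,f(1)\ge m\int_{1-s/m}^1f(x)\dd x .
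\]
Adding the two inequalities proves the claim.
\end{proof}

Integrating over time removes the individual jobs from the analysis.

\begin{lemma}
\label{lem:int}
For all $\theta\in(0,1)$ and $0\le\tau_0\le\tau_1$,
\[
\sum_k\int_{\tau_0}^{\tau_1}\pi_k\dd L_k\le(1+\theta)\sum_k\Big(\int_{\tau_0}^{\tau_1}\pi_k^{1/(1-\theta)}\dd L_k\Big)^{1-\theta}(L_k^*)^\theta .
\]
\end{lemma}
\begin{proof}
Let $\mu_k$ be the measure $w_{kj}\dd\tau$ on the pairs $(j,\tau)$ with $\tau_0<\tau\le\tau_1$ and $j\in\calA(\tau)$. For a function of $\tau$ alone, integration against $\mu_k$ is the same as integration against $\mathrm dL_k$. Substituting the definition of $W_j$ into~\eqref{eq:rank} and integrating gives
\[
\sum_k\int\pi_k\dd\mu_k\le(1+\theta)\sum_k\int\pi_k\,\xi^\theta\dd\mu_k .
\]
By H\"older's inequality, the $k$-th integral on the right is at most $(\int\pi_k^{1/(1-\theta)}\dd\mu_k)^{1-\theta}(\int\xi\dd\mu_k)^\theta$. Finally, $\int\xi\dd\mu_k\le\sum_jw_{kj}C_j^*=L_k^*$.
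\end{proof}

\subsection{Polynomial Prices for Finite $q$}
\begin{proof}[Proof of Theorem~\ref{thm:q}]
Let $L_k$ denote the final value of $L_k(\tau)$. For $q=1$, all prices equal $1$, and integrating~\eqref{eq:rank} with $\theta=1$ yields $\sum_kL_k\le2\sum_kL_k^*$.

For $q>1$, apply Lemma~\ref{lem:int} to the whole run with $\theta=1/q$. Then $\pi_k(\tau)^{1/(1-\theta)}=L_k(\tau)^q$, so
\[
\frac1q\sum_kL_k^q\le\frac{q+1}q\sum_k\Big(\frac{L_k^{q+1}}{q+1}\Big)^{1-1/q}(L_k^*)^{1/q}.
\]
We simplify and use H\"older's inequality with the exponents $q^2/(q^2-1)$ and $q^2$:
\[
\|L\|_q^q\le(q+1)^{1/q}\sum_kL_k^{q-1/q}(L_k^*)^{1/q}\le(q+1)^{1/q}\,\|L\|_q^{q-1/q}\,\|L^*\|_q^{1/q}.
\]
This is equivalent to $\|L\|_q\le(q+1)\|L^*\|_q$.
\end{proof}

\subsection{Exponential Prices for the Maximum}
Using Theorem~\ref{thm:q} with $q\approx\ln K$ gives a ratio of about $e\ln K$ for the maximum. To remove the factor $e$, we use exponential prices whose scale grows in small steps.

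\begin{proof}[Proof of Theorem~\ref{thm:max}]
Define
\[
M:=K\cdot(2/\theta^2)^{1/\theta}\qquad\text{and}\qquad\Phi(\tau,B):=\sum_ke^{L_k(\tau)/B}.
\]
For $\tau>0$, let $B(\tau)$ be the smallest $B\in\{(1-\theta)^i: i\in\mathbb Z\}$ with $\Phi(\tau,B)\le M$. It exists because $M>K$ and $L_k(\tau)>0$. The prices are $\pi_k(\tau):=e^{L_k(\tau)/B(\tau)}$.

Let $\bar B$ be the value of $B(\tau)$ at the end of the run. Then $F_\infty(a)\le\bar B\ln M$, so it suffices to prove $\OPT>(1-\theta)^2\bar B$. Put $B:=(1-\theta)\bar B$ and $B':=(1-\theta)B$. Let $\tau_0$ be the last time with $\Phi(\tau_0,B')\le M$, and let $\tau_1$ be the last time with $\Phi(\tau_1,B)\le M$. Both times lie within the run, by the minimality of $\bar B$. By continuity, both inequalities are equalities. Furthermore, $B(\tau)=B$ on $(\tau_0,\tau_1]$. Concavity of $x^{1-\theta}$ gives
\[
\Phi(\tau_0,B)=\sum_k\big(e^{L_k(\tau_0)/B'}\big)^{1-\theta}\le K^\theta M^{1-\theta}=\frac{\theta^2}2M .
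\]
Apply Lemma~\ref{lem:int} to $[\tau_0,\tau_1]$. Its left-hand side equals $B\,(\Phi(\tau_1,B)-\Phi(\tau_0,B))$. On its right-hand side, the $k$-th integral is at most $B'e^{L_k(\tau_1)/B'}$, and $L_k^*\le\OPT$. We obtain
\[
\Big(1-\frac{\theta^2}2\Big)BM\le(1+\theta)\,(B')^{1-\theta}\,\OPT^{\,\theta}\,M .
\]
If $\OPT\le B'$, the right-hand side would be at most $(1+\theta)B'M=(1-\theta^2)BM$, a contradiction. Thus $\OPT>B'=(1-\theta)^2\bar B$.
\end{proof}

\section{From Non-Clairvoyant Scheduling to Testing}
\label{sec:testing}
Throughout this section, $\gamma$ denotes the factor in Theorem~\ref{thm:q} if $q$ is finite, and the factor in Theorem~\ref{thm:max} otherwise.

\begin{theorem}
\label{thm:testing}
For minimizing $F_q$ in the testing model, there are deterministic test-preemptive algorithms with competitive ratio $\varphi\gamma$ on a single machine and $\varphi(4\gamma+2)$ on identical parallel machines.
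\end{theorem}

We use the threshold rule of~\cite{albers,durr} and test job $j$ if and only if $u_j\ge\varphi t_j$. Let $p_j^A$ be the resulting total length of its tasks. If $j$ is tested, then $p_j^A=t_j+p_j\le(1/\varphi+1)u_j=\varphi u_j$. Otherwise, $p_j^A=u_j<\varphi t_j$. In both cases, $p_j^A\le\varphi p_j^*$. Stretching an optimal schedule by $\varphi$ shows that the optimum for the lengths $p_j^A$ is at most $\varphi\cdot\OPT$. Hence Algorithm~\ref{alg:prr}, run on these lengths, satisfies
\begin{equation}
\label{eq:virtual}
F_q(a)\le\varphi\gamma\cdot\OPT .
\end{equation}
It remains to remove the preemptions.

\subsection{A Single Machine}
On one machine, preemptions can be removed without loss. This observation is known, see~\cite{buld,durr}. We include a proof because our task order depends on earlier test results.

\begin{lemma}
\label{lem:convert}
On a single machine, every deterministic preemptive algorithm that fixes its testing decisions at time $0$ can be made test-preemptive without increasing any completion time.
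\end{lemma}
\begin{proof}
Simulate the preemptive algorithm until the next moment at which a task finishes. Run the tasks finishing at that moment on the real machine, without interruption, and repeat. Every test that has finished in the simulation has then been carried out. So the length of the current task of every job is known, which is all that is needed to continue the simulation. The tasks that finish by simulated time $\tau$ have total length at most $\tau$. They are therefore complete by real time $\tau$.
\end{proof}

Lemma~\ref{lem:convert} and~\eqref{eq:virtual} prove the first part of Theorem~\ref{thm:testing}.

\subsection{Parallel Machines}
With several machines, the simulation cannot stop to wait for each test result. We run it in real time instead, and only the job concerned waits. This is the purpose of the pauses in Subsection~\ref{sub:alg}.

\begin{algorithm}[htb]
\caption{Test-Preemptive \textsc{Priced Round Robin} on Identical Machines}
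\label{alg:par}
\KwIn{An instance of the testing model, $m$ identical machines.}
\KwOut{A test-preemptive schedule.}
\BlankLine
Decide to test exactly the jobs with $u_j\ge\varphi t_j$\;
Simulate Algorithm~\ref{alg:prr} in real time on $m$ virtual machines\;
When a task finishes in the simulation, append it to a queue; if it is a test, pause its job in the simulation\;
Whenever a real machine is idle and the queue is non-empty, start the first task of the queue on that machine\;
When a real test reveals $p_j>0$, resume job $j$ in the simulation\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:testing} for parallel machines]
Consider a task that Algorithm~\ref{alg:par} appends at time $\tau$. The tasks appended before it have total length at most $m\tau$, and they occupy all real machines for as long as it waits. So it starts by time $2\tau$.

An untested job is appended at time $a_j$ and completes by $2a_j+u_j$. For a tested job, let $a_j'\le a_j$ be the time at which its test is appended. The real test ends by $2a_j'+t_j$. If $p_j=0$, the job is then complete. Otherwise, its execution is appended by time $2a_j'+t_j+(a_j-a_j')\le2a_j+t_j$, and it ends by $4a_j+2t_j+p_j$. In every case,
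\[
C_j\le4a_j+2p_j^A\le4a_j+2\varphi\,C_j^*,
\]
where $C_j^*\ge p_j^*$ is the completion time in an optimal schedule. Since $F_q$ is monotone, homogeneous, and subadditive, the claim follows from~\eqref{eq:virtual}.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}
We prove the following two theorems for every fixed number $m$ of machines. Both use disjoint groups only.

\begin{theorem}
\label{thm:lbdet}
No deterministic non-clairvoyant algorithm has a competitive ratio below $q+1$ for finite $q$ and unrestricted $K$, or below $(1-o(1))\ln K$ for $q=\infty$.
\end{theorem}

\begin{theorem}
\label{thm:lbrand}
In the testing model, no randomized algorithm has a competitive ratio below $(q+1)/2$ for finite $q$ and unrestricted $K$, or below $(1/2-o(1))\ln K$ for $q=\infty$. This holds even with preemption, unit testing times, and a common upper bound. The same lower bounds hold for randomized non-clairvoyant algorithms.
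\end{theorem}

The instances consist of stages on widely separated time scales. In each stage, the surviving groups compete for the machines, and afterwards a small fraction of them drops out. The offline schedule serves the groups that survive longest first, so a group pays significantly only in its last stages. An online algorithm cannot identify these groups, and they pay in every stage.

\subsection{Preliminaries: Stages and Levels}
Let $\varepsilon\in(0,1/2)$ and let $S$ be the number of stages. Define
\[
\sigma:=1-\varepsilon,\qquad c_s:=\sigma^{-s/q},\qquad\eta:=\Big(4\sum_{s=1}^Sc_s\Big)^{-1},\qquad\Delta:=\frac{2m}\eta+S,
\]
where $c_s=1$ if $q=\infty$. Note that $c_s\ge1$ and $\eta\le1/(4S)$. We always take $K$ so large that
\begin{equation}
\label{eq:large}
\sigma^SK\ge2\Delta/\varepsilon .
\end{equation}
A chain $\{1,\dots,K\}=V_1\supseteq\dots\supseteq V_S$ is \emph{admissible} if $|V_{s+1}|\ge\sigma|V_s|-\Delta$ for all $s<S$. By induction and~\eqref{eq:large}, it then satisfies
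\begin{equation}
\label{eq:size}
|V_s|\ge\sigma^{s-1}K-\frac\Delta\varepsilon\ge\frac{\sigma^{s-1}K}2\ge\frac{2m}\eta .
\end{equation}
The \emph{level} of group $k$ is $e(k):=\max\{s:k\in V_s\}$. The online and offline costs of a group of level $e$ will be compared with
\[
G_e:=\sum_{s\le e}c_s\qquad\text{and}\qquad H_e:=2c_e+\sum_{s\le e}c_s\sigma^{e-s},
\]
respectively. Let $R:=\|(G_{e(k)})_k\|_q\,/\,\|(H_{e(k)})_k\|_q$.

\begin{lemma}
\label{lem:ratio}
Let $\beta<1$. For all sufficiently small $\varepsilon$, the following holds for every admissible chain.
\begin{enumerate}
\item If $q<\infty$, $S$ is sufficiently large, and $K$ satisfies~\eqref{eq:large}, then $R\ge\beta(q+1)$.
\item If $q=\infty$, $K$ is sufficiently large, and $S=\lfloor(1-\varepsilon)\ln K/\ln(1/\sigma)\rfloor$, then~\eqref{eq:large} holds and $R\ge\beta\ln K$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $q<\infty$. Summing geometric series gives
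\[
G_e=c_e\,\frac{1-\sigma^{e/q}}{1-\sigma^{1/q}}\qquad\text{and}\qquad H_e\le c_e\Big(2+\frac1{1-\sigma^{1+1/q}}\Big).
\]
By~\eqref{eq:size},
\[
\sum_kc_{e(k)}^q=\sum_k\sigma^{-e(k)}\ge\sum_{s=1}^S|V_s|\big(\sigma^{-s}-\sigma^{-(s-1)}\big)\ge\frac{\varepsilon SK}2 .
\]
For a fixed integer $E$, the groups of level less than $E$ contribute at most $K\sigma^{-E}$ to this sum. For large $S$, we therefore have
\[
R\ge\big(1-\sigma^{E/q}\big)\Big(1-\frac{2\sigma^{-E}}{\varepsilon S}\Big)^{1/q}\cdot\frac{(1-\sigma^{1/q})^{-1}}{2+(1-\sigma^{1+1/q})^{-1}} .
\]
The last factor tends to $q+1$ as $\varepsilon\to0$. For fixed $\varepsilon$, the first two factors can be made arbitrarily close to $1$ by choosing first $E$ and then $S$ large.

For $q=\infty$, we have $\sigma^SK\ge K^\varepsilon$ and $\Delta=(8m+1)S=O(\log K)$ for fixed $\varepsilon$ and $m$. So~\eqref{eq:large} holds for large $K$. Some group has level $S$, and $H_e\le2+1/\varepsilon$ for all $e$. Hence $R\ge\varepsilon S/(1+2\varepsilon)$. The claim follows since $\varepsilon/\ln(1/\sigma)\to1$ as $\varepsilon\to0$.
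\end{proof}

\subsection{A Tight Bound for Deterministic Non-Clairvoyant Algorithms}
As in~\cite{motwani}, the adversary makes each job slightly longer than the service it has received by a given time. The algorithm then controls the lengths and could make them very uneven. We counter this by choosing the survivors so that their work shrinks in all earlier stages simultaneously. For this we use the basic-solution argument familiar from discrepancy theory~\cite{beck}.

\begin{proof}[Proof of Theorem~\ref{thm:lbdet}]
Let $T_s:=\eta^{-s}$ for $s=0,\dots,S$. Group $k$ has one job $(k,s)$ of weight $c_s/T_s$ for each stage $s=1,\dots,S$. To \emph{close} a job means to set its length $\ell_{k,s}$ to the service it has received so far plus $1/(KS)$. No job finishes before it is closed, so the run is consistent with the final instance. The jobs closed by time $T_s$ have total length at most $mT_s+1$, and each has length at most $T_s+1$.

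\emph{The adversary.} At time $T_s$, close the jobs $(k,s)$ with $k\in V_s$. If $s<S$, choose $V_{s+1}$ as follows. Let $V'$ consist of the groups $k\in V_s$ with $\ell_{k,s}\le\eta T_s$. This excludes at most $2m/\eta$ groups. Consider the polytope of all $x\in[0,1]^{V'}$ with
\[
\sum_{k\in V'}x_k=\sigma|V'|\qquad\text{and}\qquad\sum_{k\in V'}\ell_{k,i}\,x_k=\sigma\sum_{k\in V'}\ell_{k,i}\quad\text{for }i=1,\dots,s .
\]
It contains the constant vector $\sigma$. Take a vertex $x$, which has at most $s+1\le S$ fractional coordinates, and set $V_{s+1}:=\{k:x_k=1\}$. Then close all remaining jobs of the groups in $V_s\setminus V_{s+1}$. The resulting chain is admissible. For $s\le e$, the construction gives
\begin{equation}
\label{eq:shrink}
\sum_{k\in V_e}\ell_{k,s}\le\sigma^{e-s}\sum_{k\in V_s}\ell_{k,s}\le\sigma^{e-s}(mT_s+1).
\end{equation}

\emph{The online cost.} For $s\le e(k)$, job $(k,s)$ completes after time $T_s$. Thus $L_k\ge G_{e(k)}$.

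\emph{The offline cost.} Apply list scheduling in order of closing times. Among the jobs closed at $T_s$, put those of stage $s$ first, by non-increasing level. Each job starts no later than $1/m$ times the total length of its predecessors in the list. Recall that $1\le T_{s-1}=\eta T_s$, and let $e=e(k)$.

If $s\le e$, then by~\eqref{eq:shrink} job $(k,s)$ starts no later than
\[
(T_{s-1}+1)+(\sigma^{e-s}T_s+1)\le(\sigma^{e-s}+3\eta)\,T_s .
\]
Its length is at most $\eta T_s$ if $s<e$, and at most $(1+\eta)T_s$ if $s=e$. If $s>e$, the job was closed at time $T_e$ and completes by $2(T_e+1)\le4\eta T_s$. The offline cost of group $k$ is therefore at most
\[
\sum_{s\le e}c_s\sigma^{e-s}+c_e+4\eta\sum_{s=1}^Sc_s\le H_e .
\]
So the competitive ratio is at least $R$, and Lemma~\ref{lem:ratio} completes the proof.
\end{proof}

\subsection{A Bound for Randomized Algorithms with Unit Tests}
With unit tests, an algorithm might try to find the survivors early by testing jobs of later stages. We prevent this by hiding each long job among many short ones.

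\begin{proof}[Proof of Theorem~\ref{thm:lbrand}]
By Yao's principle, it suffices to consider a deterministic algorithm on a random instance $I$, provided that our bound on $\OPT$ holds for every realization.

\emph{The instance.} Let $v_1:=K$ and $v_{s+1}:=\lfloor\sigma v_s\rfloor$. Choose $V_{s+1}$ uniformly among the subsets of $V_s$ of size $v_{s+1}$. This chain is admissible. Define
\[
T_0:=1,\qquad N_s:=\lceil mT_{s-1}/\eta\rceil,\qquad T_s:=2KN_s^2/\eta,\qquad P_s:=mT_s/v_s .
\]
By~\eqref{eq:size}, $P_s\le\eta T_s$. In each stage $s$, every group has $N_s$ jobs of weight $c_s/T_s$. All jobs have $t_j=1$ and $u_j=T_S$. For each $k\in V_s$, one stage-$s$ job of group $k$ is chosen uniformly and independently to be \emph{long}, with $p_j=P_s$. All other jobs are \emph{short}, with $p_j=0$.

\emph{The offline cost.} Test every job and execute it right after its test. Apply list scheduling stage by stage. Within a stage, put the short jobs first and then the long jobs by non-increasing level. Stage $i$ has total length $KN_i+mT_i\le2mT_i$. So the stages before $s$ have total length at most $4mT_{s-1}\le N_s$.

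The short jobs of stage $s$ complete by time $2KN_s$. They cost each group at most $2KN_s^2c_s/T_s=\eta c_s$. The long stage-$s$ job of a group of level $e\ge s$ completes by
\[
2KN_s+\frac{v_eP_s}m+P_s\le(\sigma^{e-s}+2\eta)\,T_s .
\]
Hence group $k$ has offline cost at most $H_{e(k)}$.

\emph{The online cost.} Fix a stage $s$, and let $I_s$ be obtained from $I$ by making all jobs of later stages short. For $k\in V_s$, let $X_k$ be the minimum of $T_s$ and the completion time of the long stage-$s$ job of group $k$ in the run on $I_s$. Each such job needs at least $P_s$ machine time, whether it is tested or not. So the $i$-th smallest $X_k$ is at least $iP_s/m=iT_s/v_s$. The average of the $X_k$ is thus at least $T_s/2$.

The runs on $I$ and $I_s$ agree up to time $T_s$, unless the run on $I_s$ has by then finished testing a later-stage job that is long in $I$. It finishes at most $mT_s$ tests by that time. Conditional on $I_s$ and on the whole chain, a given later-stage job is long with probability at most $1/N_{s+1}$. So the runs agree with conditional probability at least $1-\eta$. For $s=S$, they always agree.

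Let $Z_e$ be the set of groups of level $e$. Its size $z_e\ge1$ is not random. For $e\ge s$ and conditional on $I_s$, the set $Z_e$ is a uniformly random subset of $V_s$ of size $z_e$. Hence, in the run on $I$, the long stage-$s$ jobs of the groups in $Z_e$ have expected average completion time at least $(1-\eta)T_s/2$. Let $\bar L_e$ be the average of $L_k$ over $Z_e$. Summing over $s\le e$ gives $\mathbb E[\bar L_e]\ge(1-\eta)G_e/2$.

Replacing each $L_k$ by $\bar L_{e(k)}$ does not increase the $\ell_q$ norm. Since the sizes $z_e$ are fixed, the resulting expression is a fixed monotone norm of $(\bar L_1,\dots,\bar L_S)$. Jensen's inequality yields
\[
\mathbb E\big[\|L\|_q\big]\ge\frac{1-\eta}2\,\big\|(G_{e(k)})_k\big\|_q .
\]
Neither this norm nor $\|(H_{e(k)})_k\|_q$ depends on the realization. So the competitive ratio is at least $(1-\eta)R/2$. As $\eta\le1/(4S)$, Lemma~\ref{lem:ratio} gives the stated bounds.

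Finally, a non-clairvoyant algorithm for the lengths $1+p_j$ is a preemptive testing algorithm that tests every job. Our offline schedule also tests every job. The bounds therefore carry over to the non-clairvoyant model.
\end{proof}

\section{A Gap between Weighted and Unweighted Jobs}
\label{sec:unit}
We now consider a single machine, unit testing times, and disjoint groups in which every job has weight $1$. The objective is the largest total completion time of a group. The upper bounds $u_j$ are arbitrary.

\begin{theorem}
\label{thm:unit}
Let $K\ge2$, $D:=\lceil\log_2K\rceil$, and $\Lambda:=\log_{3/2}(2D)$. For $q=\infty$, one machine, unit testing times, and $K$ disjoint groups with unit weights, there is a deterministic test-preemptive algorithm with competitive ratio at most $116(1+\Lambda)=O(\log\log K)$.
\end{theorem}

Without weights, each group can afford to wait until all of its jobs have been tested, provided that larger groups are tested first. All groups are then revealed within $D$ doublings of time. We use geometric intervals as in~\cite{hall} and balance the work over them with the exponential potential of~\cite{aspnes}. This loses a factor logarithmic in $D$.

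\begin{proof}
We describe a schedule on three virtual machines with speeds $1$, $1$, and $2\Lambda$. Sharing the real machine among them multiplies all times by $2+2\Lambda$, and Lemma~\ref{lem:convert} then removes the preemptions. It suffices to show that every group has cost at most $58\cdot\OPT$ on the virtual machines.

\emph{Untested jobs.} A job with $u_j\le1$ has the known optimal length $p_j^*=u_j$. The first machine runs these jobs untested, in a schedule that is optimal for them alone. This costs each group at most $\OPT$. From now on, we consider only the other jobs, which satisfy $p_j^*\ge\max\{1,p_j\}$. We discard groups that contain none of them.

\emph{Tests.} Let the group sizes be $n_1\ge n_2\ge\cdots$. The second machine tests the groups in this order, so group $k$ is fully known at time $r_k:=n_1+\dots+n_k$. Define the checkpoints $d_i:=2^in_1$ for $i=0,\dots,D$. Let $i(k)$ be the least $i$ with $d_i\ge r_k$. It exists since $r_k\le Kn_1$, and $d_{i(k)}\le2r_k$. Let $O_i\le\OPT$ be the optimum for the groups with $i(k)\le i$. This value is known at time $d_i$. We claim that
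\begin{equation}
\label{eq:wait}
n_kr_k\le2O_i\qquad\text{whenever } i(k)\le i .
\end{equation}
Indeed, the $r_k$ jobs of the first $k$ groups have average completion time at least $r_k/2$ in any schedule. One of these groups has at least this average, and it has at least $n_k$ jobs.

\emph{Plans.} A \emph{plan} for group $k$ assigns a slot $s(j)\in\{i(k),\dots,D\}$ to each of its jobs. Its \emph{cost} is $\sum_jd_{s(j)}$. Its \emph{load} on a slot $s<D$ is $\sum_{j:s(j)=s}p_j/d_s$. For a budget $B$, the procedure $\textsc{Greedy}(B)$ goes through the groups in order. For each group, it selects a plan of cost at most $B$ that minimizes
\[
\Psi:=\sum_{s=0}^{D-1}(3/2)^{x_s},
\]
where $x_s$ is the total load on slot $s$ of the plans selected so far, including the new one. Ties are broken by a fixed rule. The plan of group $k$ depends only on $B$ and on the first $k$ groups.

Let $B_i$ be the least power of two that is at least $6O_i$. We claim that $\textsc{Greedy}(B_i)$ finds plans for all groups with $i(k)\le i$, and that their total load on each slot is at most $\Lambda$. To see this, take a schedule of value $O_i$ with completion times $C_j'$. Assign job $j$ of group $k$ to the first slot $s\ge i(k)$ with $d_s\ge C_j'$, or to slot $D$ if there is none. Then $d_{s(j)}\le2r_k+2C_j'$. By~\eqref{eq:wait}, these \emph{reference plans} cost at most $6O_i$ each. Their loads $x_{ks}^*$ satisfy $\sum_kx_{ks}^*\le1$ for every $s<D$.

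Now let $x_s$ and $\Psi$ denote the final values in $\textsc{Greedy}(B_i)$. Each step increases the potential by no more than the reference plan would. Since $(3/2)^x-1\le x/2$ on $[0,1]$,
\[
\Psi-D\le\sum_k\sum_{s<D}(3/2)^{x_s}\big((3/2)^{x_{ks}^*}-1\big)\le\frac\Psi2 .
\]
So $\Psi\le2D$ and $x_s\le\Lambda$, as claimed.

\emph{Executions.} At each checkpoint $d_i$ with $i<D$, compute $\textsc{Greedy}(B_i)$ from scratch for the known groups, including their finished jobs. During $[d_i,d_{i+1}]$, the third machine executes every unfinished job that is assigned to a slot $s\le i$. These jobs have total processing time at most $\Lambda\sum_{s\le i}d_s\le2\Lambda d_i$, so they fit. At time $d_D$, the whole instance is known. The remaining jobs are then executed in the order of their completion times $C_j^*$ in an optimal schedule.

\emph{The cost of group $k$.} Let $f(j)$ be the index of the checkpoint at which job $j$ is selected for execution, with $f(j)=D$ for the remaining jobs. Job $j$ completes by time $2d_{f(j)}+C_j^*$. If $f(j)=i(k)$, then $d_{f(j)}\le2r_k$. Otherwise, $j$ was not selected at checkpoint $i=f(j)-1$, so the plan with budget $B_i$ assigned it a slot $s(j)\ge f(j)$. We charge $d_{f(j)}$ to the cost of that plan. Group $k$ has only one plan for each value of the budget, and these values are powers of two less than $12\cdot\OPT$. Together with~\eqref{eq:wait}, this gives
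\[
\sum_{j\text{ in group }k}d_{f(j)}\le2n_kr_k+24\cdot\OPT\le28\cdot\OPT .
\]
The tested jobs thus cost group $k$ at most $57\cdot\OPT$. Adding the untested jobs completes the proof.
\end{proof}

The instances of Theorem~\ref{thm:lbrand} for $m=1$ satisfy every assumption of Theorem~\ref{thm:unit} except that of unit weights. Together with Theorem~\ref{thm:testing}, this gives the gap.

\begin{corollary}
Consider scheduling with testing on one machine with unit testing times and $K$ disjoint groups, where the objective is the largest total weighted completion time of a group. The optimal competitive ratio is $\Theta(\log K)$ for arbitrary weights and $O(\log\log K)$ for unit weights. Both statements hold for deterministic and for randomized algorithms, and they remain true if all jobs share one upper bound.
\end{corollary}

\section{Conclusion}
Without clairvoyance, \textsc{Round Robin} with prices attains the optimal deterministic ratio $q+1$ for the $\ell_q$ norm of arbitrarily many weighted completion time objectives. It also attains the optimal leading term $\ln K$ for the maximum of $K$ of them. Testing and randomization change these ratios by at most constant factors. For the maximum over disjoint groups on one machine with unit tests, weights raise the ratio from $O(\log\log K)$ to $\Theta(\log K)$.

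This gap needs many groups, so it does not decide the question of Buld and Schulz for $K=1$. We also leave open the exact constants in the testing model and for randomized non-clairvoyant algorithms. Finally, we do not know whether a constant ratio is possible in the setting of Theorem~\ref{thm:unit}.

\end{document}
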